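\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ob}[1]{\overline{\mathbf{#1}}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{An Elementary Proof of Exact Recovery\\ via Robust Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wei, Ling, and Han
that robust group lasso exactly recovers a group sparse signal matrix
from sparsely corrupted anisotropic measurements. The hypotheses and
constants are unchanged. We build the dual certificate by one pass of
a stochastic gradient recursion over the uncorrupted measurements. A
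single Taylor estimate for one step of this recursion yields all the
required bounds. The proof is self-contained and needs no sample
batches, no near-isometry estimate, and no matrix or vector
concentration inequality.
\end{abstract}

\section{Introduction}

Let $\mb{Y}=[\mb{y}_1,\cdots,\mb{y}_L]\in\R^{n\times L}$ be a signal
matrix with few nonzero rows. Its $i$-th column is sensed by a known
matrix $\mb{A}_{(i)}\in\R^{m\times n}$, and a few of the outcomes
suffer errors of arbitrary size. The observation is thus
\begin{equation}\label{model}
\mb{M}=[\mb{A}_{(1)}\mb{y}_1,\cdots,\mb{A}_{(L)}\mb{y}_L]+\mb{S}
\end{equation}
with $\mb{S}\in\R^{m\times L}$ sparse. Robust group lasso (RGL)
estimates both unknowns by the convex program
\begin{equation}\label{rgl}
\min_{\mb{Y},\mb{S}}\ \|\mb{Y}\|_{2,1}+\lambda\|\mb{S}\|_1
\qquad s.t.\quad \eqref{model}.
\end{equation}
Wei, Ling, and Han \cite{wlh} gave conditions under which \eqref{rgl}
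returns the true pair with high probability. Our goal is to prove
their theorem by elementary means.

\subsection{From Golfing to a Stochastic Gradient Recursion}

Guarantees of this kind are commonly proved by the golfing scheme of
Gross \cite{gross}. The scheme splits the measurements into batches
and uses each batch to correct the error left by the previous ones.
Cand\`es and Plan \cite{cp} adapted it to sparse vectors, Kueng and
Gross \cite{kg} to anisotropic sensing vectors, and Li \cite{li} to
corrupted measurements. Li's Theorem 1.2 treats \eqref{rgl} for one
column and isotropic sensing vectors. Later variants turn the golfing
output into an exact certificate \cite{fuchs}, or, for matrix
completion, average products of single-sample operators and bound
them by a noncommutative Rosenthal inequality \cite{yan}.

The only earlier argument we know for the RGL theorem is the golfing
argument of \cite{wlh}. It runs through seven lemmas, two corollaries,
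and three auxiliary theorems. Its tools are the matrix and vector
Bernstein inequalities, Hoeffding's inequality, and concentration of
convex Lipschitz functions.

We keep the idea of successive corrections, but make a small
correction after every measurement. The resulting recursion has the
form of the least mean squares algorithm \cite{widrow} and of the
randomized Kaczmarz method \cite{sv}. Each step is so small that a
second-order expansion describes it, and no sum of random matrices has
to be controlled.

\subsection{Contribution and Paper Organization}

Three observations shorten the proof.
\begin{itemize}
\item One estimate for a single step (Lemma \ref{lem:step}) suffices
for the whole construction. Applied to the transposed step, it bounds
the certificate and its error on the support. Applied after rescaling
one coordinate, it bounds the error off the support.
\item The same construction also certifies the coordinate vectors of
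the support. This gives uniqueness and absorbs the remaining error, so
that near-isometry and off-support incoherence lemmas are unnecessary.
\item The columns can be certified separately and then combined by the
Cauchy--Schwarz inequality.
\end{itemize}

Section \ref{sec:main} states the result (Theorem \ref{thm:main}) and
two moment inequalities (Lemmas \ref{lem:step} and \ref{lem:signs}),
which are proved in the appendices. Section \ref{sec:dual} reduces
recovery to the existence of certificates (Theorem \ref{thm:dual}).
Section \ref{sec:construct} constructs them (Theorem
\ref{thm:construct}) and completes the proof. Section
\ref{sec:conclusion} closes with a summary.

\subsection{Notations}

We follow the notation of \cite{wlh}. A matrix $\mb{U}$ has columns
$\mb{u}_i$, rows $\mb{u}^t$, entries $u_{ti}$, and transpose
$\mb{U}'$. We put $\|\mb{U}\|_{2,1}=\sum_t\|\mb{u}^t\|_2$,
$\|\mb{U}\|_{2,\infty}=\max_t\|\mb{u}^t\|_2$, and
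$\|\mb{U}\|_1=\sum_{t,i}|u_{ti}|$, and write $\|\mb{U}\|_F$ for the
Frobenius norm. The standard basis of $\R^n$ is $\{\mb{e}_t\}$, and
logarithms are natural.

The true pair is $(\ob{Y},\ob{S})$. The set $T$ indexes the nonzero
rows of $\ob{Y}$, the set $\Omega$ indexes the nonzero entries of
$\ob{S}$, and $\Omega_i$ is the support of $\bar{\mb{s}}_i$. Their
sizes are $k_T$, $k_\Omega$, and $k_{\Omega_i}$, and
$k_{\max}=\max_ik_{\Omega_i}$. For an index set $J$, the projection
$\cP_J$ keeps the entries (or rows) in $J$ and sets the others to zero.

\section{Main Result of Exact Recovery}\label{sec:main}

\subsection{Assumptions and Main Result}

The following four assumptions are those of \cite{wlh}.

\begin{assumption}\label{a1}
The rows of $\sqrt m\,\mb{A}_{(i)}$ are
$\mb{a}_{(i)1}',\cdots,\mb{a}_{(i)m}'$, where the $\mb{a}_{(i)j}$ are
independent copies of a random vector $\mb{a}_{(i)}\in\R^n$.
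\end{assumption}

\begin{assumption}\label{a2}
The matrix $\mb{\Sigma}_{(i)}=\E[\mb{a}_{(i)}\mb{a}_{(i)}']$ is
invertible. For some $\mu_i\ge1$, almost surely
$\|\mb{a}_{(i)}\|_\infty\le\sqrt{\mu_i}$ and
$\|\mb{\Sigma}_{(i)}^{-1}\mb{a}_{(i)}\|_\infty\le\sqrt{\mu_i}$.
\end{assumption}

\begin{assumption}\label{a3}
The extreme eigenvalues of $\mb{\Sigma}_{(i)}$ obey
$\lambda_{\max}\{\mb{\Sigma}_{(i)}\}\,\lambda_{\min}\{\mb{\Sigma}_{(i)}\}=1$.
\end{assumption}

\begin{assumption}\label{a4}
The sets $T$ and $\Omega$ are fixed, and the nonzero entries of
$\ob{Y}$ and $\ob{S}$ carry independent uniform signs.
\end{assumption}

As in the argument of \cite{wlh}, Assumption \ref{a4} means that the
magnitudes are fixed and that the signs are independent of the sensing
matrices. Let
$\kappa_i=(\lambda_{\max}\{\mb{\Sigma}_{(i)}\}/\lambda_{\min}\{\mb{\Sigma}_{(i)}\})^{1/2}$,
$\kappa_{\max}=\max_i\kappa_i$, and $\mu_{\max}=\max_i\mu_i$.

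\begin{theorem}[{\cite[Theorem 1]{wlh}}]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold, let $\lambda=1/\sqrt{\log n}$,
and suppose that $k_TL\le n$ and
\[
k_T\le\alpha\frac{m}{\mu_{\max}\kappa_{\max}\log^2n},\qquad
k_\Omega\le\beta\frac{m}{\mu_{\max}},\qquad
k_{\max}\le\gamma\frac{m}{\kappa_{\max}},
\]
with positive constants $\alpha\le\frac1{9600}$,
$\beta\le\frac1{3136}$, $\gamma\le\frac14$. Then $(\ob{Y},\ob{S})$ is
the only minimizer of \eqref{rgl} with probability at least
$1-(16+2e^{1/4})n^{-1}$.
\end{theorem}

\subsection{Interpretations and Relations to Previous Works}

Since $16+2e^{1/4}>18$, the theorem says nothing for $n\le18$. We
assume $n\ge19$ from now on and prove the slightly better bound
$1-7n^{-1}$. The proof does not use independence between different
sensing matrices, so these may coincide.

Several ingredients come from earlier work. Inexact certificates and
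successive corrections are due to \cite{gross}, \cite{cp}, and
preconditioning by $\mb{\Sigma}_{(i)}^{-1}$ is taken from \cite{kg}.
As in \cite{li}, \cite{wlh}, we move the contribution of the errors
into the target vector and use the random signs to bound the entries
of the certificate. Our short initial steps play the part of the large
initial batches in those papers. Lemma \ref{lem:step} is a Lyapunov
estimate of a kind familiar in stochastic approximation; see
\cite{huang}, \cite{durmus} for related moment bounds on random matrix
products. No result of these papers is invoked below.

Our construction also avoids two difficulties in \cite{wlh}. There,
the constructed matrix $\mb{U}$ has columns
$\mb{\Sigma}_{(i)}^{-1}\mb{A}_{(i)}'\mb{w}_i$, whereas duality calls
for $\mb{A}_{(i)}'\mb{w}_i$. Moreover, the union bound for the entries
of the certificate is taken over the columns only. We apply the
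preconditioner before $\mb{A}_{(i)}'$, and our union bound covers all
entries for every $m$.

\subsection{Moment Inequalities}

Abbreviate
\[
k=k_T,\quad \mu=\mu_{\max},\quad \kappa=\kappa_{\max},\quad
K=k\mu\kappa,\quad \ell=\log n,\quad p=4\ell .
\]
Then $\mu,\kappa\ge1$, $p>11$, $p\lambda^2=4$, and
\begin{equation}\label{hyp}
m\ge9600K\ell^2,\qquad \mu k_\Omega\le m/3136,\qquad
\kappa k_{\max}\le m/4 .
\end{equation}
By Assumption \ref{a3}, the eigenvalues of $\mb{\Sigma}_{(i)}$ lie in
$[\kappa^{-1},\kappa]$. Hence $\mb{a}=\mb{a}_{(i)}$ and
$\mb{b}=\cP_T\mb{\Sigma}_{(i)}^{-1}\mb{a}$ satisfy
\begin{equation}\label{ab}
\E[\mb{a}\mb{b}']=\cP_T,\quad
\|\cP_T\mb{a}\|_2^2\le k\mu,\quad \|\mb{b}\|_2^2\le k\mu,\quad
\E[\mb{a}\mb{a}']\preceq\kappa\mb{I},\quad
\E[\mb{b}\mb{b}']\preceq\kappa\cP_T .
\end{equation}

The first lemma describes one step of the recursion.

\begin{lemma}\label{lem:step}
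Let $k\ge1$, and let $\mb{u},\mb{v}\in\R^n$ be random vectors with
$\E[\mb{u}\mb{v}']=\cP_T$, $\E[\mb{v}\mb{v}']\preceq\kappa\cP_T$, and
$\|\mb{u}\|_2^2,\|\mb{v}\|_2^2\le37k\mu$ almost surely. If
$0\le\eta\le\bar\eta\triangleq1/(74pK)$, then for every unit vector
$\mb{x}$,
\[
\E\|(\mb{I}-\eta\mb{u}\mb{v}')\mb{x}\|_2^p
\le1-\frac{p\eta}{2}\|\cP_T\mb{x}\|_2^2 .
\]
\end{lemma}

The second lemma is the only place where the signs enter. Let $\ob{V}$
have rows $\bar{\mb{y}}^t/\|\bar{\mb{y}}^t\|_2$ for $t\in T$ and zero
rows elsewhere, and put
\[
\mb{Z}=\lambda\big[\mb{A}_{(1)}'\sgn(\bar{\mb{s}}_1),\cdots,
\mb{A}_{(L)}'\sgn(\bar{\mb{s}}_L)\big],\qquad
\mb{Q}=\ob{V}-\cP_T\mb{Z}.
\]
Call a random vector $\mb{q}$ supported on $T$ \emph{admissible for
column $i$} if it is independent of
$\{\mb{a}_{(i)j}\}_{j\notin\Omega_i}$ and
\begin{equation}\label{adm}
\E|\mb{x}'\mb{q}|^p\le\big(\sqrt p\,\|\mb{x}\|_2\big)^p
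\quad\text{for every fixed $\mb{x}$ supported on $T$.}
\end{equation}
Clearly each $\mb{e}_t$ with $t\in T$ is admissible for every column.

\begin{lemma}\label{lem:signs}
i) With probability at least $1-n^{-3}$, we have
$\|\mb{Z}\|_{2,\infty}\le\frac18$.
ii) For each $i$, the column $\mb{q}_i$ of $\mb{Q}$ is admissible for
column $i$.
\end{lemma}

\section{Inexact Dual Certificates}\label{sec:dual}

The argument of this section is deterministic.

\begin{definition}
Let $k\ge1$ and let $\mb{q}$ be supported on $T$. A \emph{certificate
for $\mb{q}$ in column $i$} is a vector $\mb{w}\in\R^m$, vanishing on
$\Omega_i$, such that $\mb{w}$ and the residual
$\mb{r}=\mb{q}-\mb{A}_{(i)}'\mb{w}$ satisfy
\begin{equation}\label{cert}
\|\mb{w}\|_\infty\le\frac\lambda2,\qquad
\|\cP_T\mb{r}\|_1\le\frac1n,\qquad
\|\cP_{T^c}\mb{r}\|_\infty\le\frac{\|\mb{q}\|_2}{2\sqrt k}.
\end{equation}
\end{definition}

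\begin{theorem}[Inexact Duality]\label{thm:dual}
Suppose that $\|\mb{Z}\|_{2,\infty}\le\frac18$. If $k\ge1$, suppose
also that for every $i$, the vector $\mb{q}_i$ and all the vectors
$\mb{e}_t$, $t\in T$, have certificates in column $i$. Then
$(\ob{Y},\ob{S})$ is the only minimizer of \eqref{rgl}.
\end{theorem}

\begin{IEEEproof}
Every feasible pair has the form $(\ob{Y}+\mb{H},\ob{S}-\mb{F})$ with
$\mb{f}_i=\mb{A}_{(i)}\mb{h}_i$. Put
\[
\phi_i=\lambda\|\cP_{\Omega_i^c}\mb{f}_i\|_1,\quad
\psi_i=\|\cP_{T^c}\mb{h}_i\|_1,\quad
\Phi=\sum_i\phi_i,\quad \Psi=\|\cP_{T^c}\mb{H}\|_{2,1}.
\]
The triangle inequality for the vectors $(|h_{ti}|)_{i=1}^L$,
$t\notin T$, gives $(\sum_i\psi_i^2)^{1/2}\le\Psi$. We claim that
\begin{equation}\label{claim}
\|\cP_T\mb{h}_i\|_\infty\le\phi_i+\psi_i\quad\text{for all }i,
\qquad
|\langle\mb{Q},\mb{H}\rangle|\le\tfrac{13}{16}(\Phi+\Psi).
\end{equation}
Both bounds are trivial if $k=0$, so let $k\ge1$. If $\mb{q}$ has a
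certificate in column $i$, then
$\mb{q}'\mb{h}_i=\mb{w}'\mb{f}_i+\mb{r}'\mb{h}_i$, and \eqref{cert}
gives
\begin{equation}\label{test}
|\mb{q}'\mb{h}_i|\le\frac{\phi_i}2
+\frac{\|\mb{q}\|_2}{2\sqrt k}\,\psi_i
+\frac1n\|\cP_T\mb{h}_i\|_\infty .
\end{equation}
Take $\mb{q}=\mb{e}_t$ and maximize over $t\in T$. Since
$\frac1n\le\frac12$, the first bound in \eqref{claim} follows. Insert
that bound into \eqref{test} with $\mb{q}=\mb{q}_i$, and sum over $i$.
By the Cauchy--Schwarz inequality,
\[
|\langle\mb{Q},\mb{H}\rangle|\le\Big(\frac12+\frac1n\Big)\Phi
+\Big(\frac{\|\mb{Q}\|_F}{2\sqrt k}+\frac{\sqrt L}{n}\Big)\Psi .
\]
Here $\|\mb{Q}\|_F\le\frac98\sqrt k$ and
$\sqrt L/n\le n^{-1/2}\le\frac14$, which proves the second bound.

By convexity, the objective at $(\ob{Y}+\mb{H},\ob{S}-\mb{F})$ exceeds
the objective at $(\ob{Y},\ob{S})$ by at least
\begin{align*}
\Phi+\Psi+\langle\ob{V},\mb{H}\rangle
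-\lambda\langle\sgn(\ob{S}),\mb{F}\rangle
&=\Phi+\Psi+\langle\mb{Q},\mb{H}\rangle
-\langle\cP_{T^c}\mb{Z},\mb{H}\rangle\\
&\ge\big(1-\tfrac{13}{16}-\tfrac18\big)(\Phi+\Psi).
\end{align*}
This is positive unless $\Phi=\Psi=0$. In that case
$\cP_{T^c}\mb{H}=\mb{0}$, and \eqref{claim} gives
$\cP_T\mb{H}=\mb{0}$. Hence $\mb{H}=\mb{0}$ and $\mb{F}=\mb{0}$.
\end{IEEEproof}

\section{Construction of Dual Certificates}\label{sec:construct}

\begin{theorem}\label{thm:construct}
Let $k\ge1$ and let $\mb{q}$ be admissible for column $i$. With
probability at least $1-3n^{-2}$, the vector $\mb{q}$ has a
certificate in column $i$.
\end{theorem}

\begin{IEEEproof}
Reorder the rows of $\mb{A}_{(i)}$ so that the uncorrupted sensing
vectors are $\mb{a}_1,\cdots,\mb{a}_N$. By \eqref{hyp}, $N\ge3m/4$.
Put $\mb{b}_j=\cP_T\mb{\Sigma}_{(i)}^{-1}\mb{a}_j$. Starting from
$\mb{r}_{(0)}=\mb{q}$, define for $j=1,\cdots,N$
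\begin{equation}\label{rec}
\mb{r}_{(j)}=(\mb{I}-\eta_j\mb{a}_j\mb{b}_j')\,\mb{r}_{(j-1)},\qquad
w_j=\sqrt m\,\eta_j\,\mb{b}_j'\mb{r}_{(j-1)},
\end{equation}
and let $w_j=0$ for $j>N$. Since
$\mb{r}_{(j-1)}-\mb{r}_{(j)}=w_j\mb{a}_j/\sqrt m$, the residual of
$\mb{w}$ is $\mb{r}=\mb{r}_{(N)}$.

The step sizes are deterministic. Starting from $\rho_0=1$, set
\[
\eta_j=\min\Big\{\bar\eta,\ \frac{4}{m\rho_{j-1}}\Big\},\qquad
\rho_j=\Big(1-\frac{\eta_j}2\Big)\rho_{j-1}.
\]
A step with $\eta_j<\bar\eta$ lowers $\rho$ by exactly $2/m$. As
$\rho$ decreases and stays positive, there are fewer than $m/2$ such
steps, so at least $m/4$ steps have $\eta_j=\bar\eta$. By \eqref{hyp},
$m\bar\eta\ge32\ell$. Therefore
\begin{equation}\label{rho}
\eta_j\rho_{j-1}\le4/m,\qquad \rho_N\le e^{-m\bar\eta/8}\le n^{-4}.
\end{equation}

\noindent\textcircled{1} \textbf{Decay on the support.}
We show by induction that for every fixed $\mb{x}$ supported on $T$,
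\begin{equation}\label{decay}
\E|\mb{x}'\mb{r}_{(j)}|^p\le\big(\sqrt p\,\rho_j\|\mb{x}\|_2\big)^p .
\end{equation}
The case $j=0$ is \eqref{adm}. For $j\ge1$, we have
$\mb{x}'\mb{r}_{(j)}=\tilde{\mb{x}}'\mb{r}_{(j-1)}$, where
$\tilde{\mb{x}}=(\mb{I}-\eta_j\mb{b}_j\mb{a}_j'\cP_T)\mb{x}$ is
supported on $T$ and independent of $\mb{r}_{(j-1)}$. By \eqref{ab},
Lemma \ref{lem:step} applies to
$(\mb{u},\mb{v})=(\mb{b}_j,\cP_T\mb{a}_j)$ and gives
\[
\E\|\tilde{\mb{x}}\|_2^p\le(1-p\eta_j/2)\|\mb{x}\|_2^p
\le(1-\eta_j/2)^p\|\mb{x}\|_2^p .
\]
Conditioning on $\tilde{\mb{x}}$ and using the induction hypothesis
proves \eqref{decay}.

\noindent\textcircled{2} \textbf{Bounding $\|\mb{w}\|_\infty$.}
The vector $\mb{b}_j$ is supported on $T$ and independent of
$\mb{r}_{(j-1)}$. Thus \eqref{decay} and \eqref{rho} give
$\E|w_j|^p\le(4\sqrt{p/m})^p\,\E\|\mb{b}_j\|_2^p$. By \eqref{ab},
\[
\E\|\mb{b}_j\|_2^p\le(k\mu)^{p/2-1}\,\E\|\mb{b}_j\|_2^2
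\le(k\mu)^{p/2-1}k\kappa\le kK^{p/2-1}.
\]
Markov's inequality and a union bound over $j\le N$ now yield
\begin{align*}
\Pr\Big\{\|\mb{w}\|_\infty>\frac\lambda2\Big\}
&\le m\Big(\frac{16\ell}{\sqrt m}\Big)^pkK^{p/2-1}
=k(16\ell)^2\Big(\frac{256K\ell^2}{m}\Big)^{p/2-1}\\
&\le k(96\ell)^2\,6^{-p}\le n^{-2}.
\end{align*}
The second line uses $256K\ell^2/m\le1/36$, and then $k\le n$,
$96\ell\le n^2$, and $6^{-p}\le n^{-7}$.

\noindent\textcircled{3} \textbf{Bounding $\|\cP_T\mb{r}\|_1$.}
For $t\in T$, \eqref{decay} and \eqref{rho} give
$\Pr\{|\mb{e}_t'\mb{r}|>n^{-2}\}\le(\sqrt p\,n^{-2})^p\le n^{-p}$.
Since $k\le n$, it follows that $\|\cP_T\mb{r}\|_1\le1/n$ except with
probability $n^{1-p}\le n^{-2}$.

\noindent\textcircled{4} \textbf{Bounding $\|\cP_{T^c}\mb{r}\|_\infty$.}
Fix $t\notin T$ and let $\mb{D}=\cP_T+6\sqrt k\,\mb{e}_t\mb{e}_t'$.
Because $\mb{b}_j'\mb{D}=\mb{b}_j'$, the recursion \eqref{rec} gives
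\[
\mb{D}\mb{r}_{(j)}=\big(\mb{I}-\eta_j(\mb{D}\mb{a}_j)\mb{b}_j'\big)
\mb{D}\mb{r}_{(j-1)},\qquad \mb{D}\mb{r}_{(0)}=\mb{q}.
\]
We have $\E[\mb{D}\mb{a}_j\mb{b}_j']=\mb{D}\cP_T=\cP_T$ and
$\|\mb{D}\mb{a}_j\|_2^2\le37k\mu$. So Lemma \ref{lem:step} applies to
$(\mb{u},\mb{v})=(\mb{D}\mb{a}_j,\mb{b}_j)$, and no step increases the
$p$-th moment. Hence
$\E[\|\mb{D}\mb{r}\|_2^p\mid\mb{q}]\le\|\mb{q}\|_2^p$, and
\[
\Pr\Big\{|\mb{e}_t'\mb{r}|>\frac{\|\mb{q}\|_2}{2\sqrt k}\Big\}
\le\Pr\{\|\mb{D}\mb{r}\|_2>3\|\mb{q}\|_2\}\le3^{-p}\le n^{-4}.
\]
A union bound over $t\notin T$ costs a factor of at most $n$.

Each of the three conditions in \eqref{cert} thus fails with
probability at most $n^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
If $k\ge1$, Theorem \ref{thm:dual} asks for $(k+1)L\le2n$
certificates, and if $k=0$ it asks for none. All the vectors to be
certified are admissible, by Lemma \ref{lem:signs} ii) and the remark
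after \eqref{adm}. By Theorem \ref{thm:construct} and Lemma
\ref{lem:signs} i), the hypotheses of Theorem \ref{thm:dual} fail with
probability at most $2n\cdot3n^{-2}+n^{-3}\le7n^{-1}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have proved the RGL recovery theorem of \cite{wlh} under its
original hypotheses and constants. The certificates come from a single
pass over the uncorrupted measurements. Their analysis rests on
Taylor's formula, an exponential moment of the random signs, and
Markov's inequality.

\appendices

\section{Proof of Lemma \ref{lem:step}}

Let $\mb{d}=\eta\mb{u}\mb{v}'\mb{x}$. The hypotheses give
\[
\|\mb{d}\|_2\le\frac1{2p},\qquad
\E[\mb{x}'\mb{d}]=\eta\|\cP_T\mb{x}\|_2^2,\qquad
\E\|\mb{d}\|_2^2\le37K\eta^2\|\cP_T\mb{x}\|_2^2
\le\frac{\eta}{2p}\|\cP_T\mb{x}\|_2^2 .
\]
The Hessian of $\mb{y}\mapsto\|\mb{y}\|_2^p$ has spectral norm
$p(p-1)\|\mb{y}\|_2^{p-2}$. On the segment from $\mb{x}$ to
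$\mb{x}-\mb{d}$, this is at most $p^2(1+\frac1{2p})^p\le2p^2$. By
Taylor's formula,
\[
\|\mb{x}-\mb{d}\|_2^p\le1-p\,\mb{x}'\mb{d}+p^2\|\mb{d}\|_2^2 .
\]
Taking expectations proves the lemma.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:signs}}

For a symmetric random variable $X$,
\begin{equation}\label{mgf}
\E e^{\sqrt pX}\le e^{p/2+1}\quad\Longrightarrow\quad
\E|X|^p\le p^{p/2}.
\end{equation}
To see this, put $y=\sqrt pX$ in $|y|^p\le(p/e)^p(e^y+e^{-y})$ and use
$2e\le e^{p/2}$. If $X=\sum_jc_j\epsilon_j$ with independent uniform
signs $\epsilon_j$ and $\sum_jc_j^2\le1$, then
$\E e^{\sqrt pX}=\prod_j\cosh(\sqrt p\,c_j)\le e^{p/2}$. So
\eqref{mgf} applies to such sums, which is Khintchine's inequality.

i) Given the sensing matrices, the entry
$z_{ti}=\frac{\lambda}{\sqrt m}\sum_{j\in\Omega_i}\sgn(\bar s_{ji})\,\mb{e}_t'\mb{a}_{(i)j}$
is a sum of random signs whose squared coefficients add up to at most
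$\lambda^2\mu k_{\Omega_i}/m$. Hence
$(\E|z_{ti}|^p)^{2/p}\le4\mu k_{\Omega_i}/m$. The triangle inequality
in $L^{p/2}$ and \eqref{hyp} give
\[
\big(\E\|\mb{z}^t\|_2^p\big)^{2/p}\le\frac{4\mu k_\Omega}{m}
\le\frac1{28^2}.
\]
Thus $\Pr\{\|\mb{z}^t\|_2>\frac18\}\le(8/28)^p\le n^{-4}$, and a union
bound over the $n$ rows proves i).

ii) The vector $\mb{q}_i$ is a function of the signs and of
$\{\mb{a}_{(i)j}\}_{j\in\Omega_i}$, so it has the required
independence. Let $\mb{x}$ be a unit vector supported on $T$. Then
$\mb{x}'\mb{q}_i=\mb{x}'\bar{\mb{v}}_i-\mb{x}'\mb{z}_i$ is a
difference of independent symmetric variables. The first is a sum of
random signs with fixed coefficients $x_t|\bar v_{ti}|$, where
$|\bar v_{ti}|\le1$. Therefore
$\E e^{\sqrt p\,\mb{x}'\bar{\mb{v}}_i}\le e^{p/2}$. For the second,
write
\[
\sqrt p\,\mb{x}'\mb{z}_i=\sum_{j\in\Omega_i}\sgn(\bar s_{ji})\,\xi_j,
\qquad \xi_j=\frac{2\,\mb{x}'\mb{a}_{(i)j}}{\sqrt m}.
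\]
The $\xi_j$ are independent of one another and of the signs. By
\eqref{ab} and \eqref{hyp}, $\xi_j^2\le4k\mu/m\le1$ and
$\E\xi_j^2\le4\kappa/m$. Since $\cosh y\le1+y^2$ for $|y|\le1$,
\[
\E e^{-\sqrt p\,\mb{x}'\mb{z}_i}=\prod_{j\in\Omega_i}\E\cosh\xi_j
\le e^{4\kappa k_{\max}/m}\le e .
\]
So $X=\mb{x}'\mb{q}_i$ meets the condition in \eqref{mgf}, and
\eqref{adm} follows.\hfill\IEEEQED

\end{document}
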